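# Continuous $k$-Segmentation of Streaming Data: Tight Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Vehicle tracks, motion capture and sensor arrays produce long multi-dimensional signals that turn but do not jump. We study the least-squares fit of such a signal, with $n$ points in $\mathbb R^d$, by $k$ linear segments that are joined end to end at sample times. Without the joins, dynamic programming solves the problem. With them, every segment influences every other, and discretizing the joins takes time exponential in $d$.

We determine the price of continuity. A deterministic one-pass algorithm computes a $(1+\varepsilon)$-approximation with at most $k$ segments in time

$$O(nd)+d\,(k\log n)^{O(1)}\,(1/\varepsilon)^{O(\min\{d,\ \log(1/\varepsilon)\})}.$$

Under the Exponential Time Hypothesis, the exponent $\min\{d,\log(1/\varepsilon)\}$ is optimal up to a constant factor. The problem therefore grows harder with the dimension until $d\approx\log(1/\varepsilon)$, and then stops. If the joins may fall between sample times, we show that no constant-factor approximation is possible unless P = NP.

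## 1 Introduction

Many data streams record something that moves, such as the position of a taxi, the joint angles of a hand, or the temperatures over a region. A natural summary of such a stream is a short list of waypoints, connected by motion at constant velocity. The pieces of this summary must meet.

Rosman, Volkov, Feldman, Fisher and Rus [1] compress a high-dimensional stream into a *coreset* that approximates its fitting cost to every $k$-piecewise linear function. One of their reasons for preferring a coreset to a single segmentation is that it stays valid when constraints are added. The constrained problem must still be solved, however. For continuity, the most basic constraint, the dynamic program that they run on the coreset no longer applies, because consecutive segments share an unknown point of $\mathbb R^d$.

We show that this point can be sought in a short list of subspaces of dimension $O(\log(1/\varepsilon))$, and that the cost of such a search cannot be avoided.

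### 1.1 Main Contribution

We prove three results.

(i) **An approximation scheme** for continuous $k$-segmentation whose running time is linear in $n$ and $d$, polynomial in $k$, and quasi-polynomial in $1/\varepsilon$ (Theorem 3). It uses no extra segments, and is fully polynomial for every fixed $d$. We know of no earlier scheme that is polynomial in both $d$ and $k$.

(ii) **A matching lower bound** on the exponent of $1/\varepsilon$ under the Exponential Time Hypothesis (ETH), for both fixed and growing dimension (Theorem 4). In particular, no fully polynomial scheme exists in high dimension.

(iii) **Inapproximability** within every constant factor when the joins may lie at arbitrary real times (Theorem 5). For $d=1$ this version has a fully polynomial scheme [2].

**Streaming and parallel computation.** The input is read once, with $O(d)$ amortized time per point and $O(dk/\varepsilon^2)$ words of memory. Summaries of consecutive parts of the stream can be combined with no loss of accuracy. The segmentation is extracted from the summary alone.

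### 1.2 Problem Statement

A *signal* is a function $p:[n]\to\mathbb R^d$, where $[n]=\{1,\dots,n\}$ and $n\ge2$. Intervals consist of integers. We write $|\cdot|$ for the Euclidean norm and $\|u\|_I^2=\sum_{t\in I}|u(t)|^2$, omitting $I$ when it is the whole domain.

**Definition 1** (continuous $k$-segment mean). *The* bend *of $f:[n]\to\mathbb R^d$ at a time $1<t<n$ is $\Delta f(t)=f(t-1)-2f(t)+f(t+1)$. A* knot *is a time with non-zero bend. A $k$-*polyline *is a function with at most $k-1$ knots. We let*

$$\mathrm{cost}(p,f)=\|p-f\|^2,\qquad \mathrm{opt}_k(p)=\min_{k\text{-polylines } f}\mathrm{cost}(p,f).$$

*A $(1+\varepsilon)$-*approximation *is a $k$-polyline of cost at most $(1+\varepsilon)\,\mathrm{opt}_k(p)$.*

The *nodes* of a polyline are its knots together with $1$ and $n$. Its *vertices* are the pairs $(t,f(t))$ at the nodes. The values $f(t)$ are arbitrary points of $\mathbb R^d$.

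Running times count arithmetic operations. Square roots are used only to set the scales of grids, where constant-factor estimates suffice. On rational input the algorithm can therefore be run exactly, with overhead polynomial in the bit length.

### 1.3 Related Work

**$k$-segment mean.** Without continuity, Bellman's dynamic program [3] is exact and takes $O(dn^2k)$ time. The coreset of [1] has $O(k\log n/\varepsilon^2)$ blocks. Our summary is a simple variant of it, built by greedy merging as in [4, 5], and we do not claim it as new. Two further ideas come from the weak coreset of [1]: limiting the number of knots in a block, and spacing candidate times geometrically from its ends.

**Continuous fitting.** Bellman and Roth [6] restrict the vertices to a grid. Aronov et al. [2] give fully polynomial approximation schemes for $d=1$, which is the closest earlier result. The exact algorithms of [7, 8], also for scalar signals, are fast in experiments but come with no polynomial bound. For several dimensions, mixed-integer formulations appear in [9], and Narula and Dey [10] solve the case of one knot in polynomial time.

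**Techniques.** The exponential locality of spline projections is classical [11]; we include the short proof for our discrete setting. Our candidate vertices play the role of Matoušek's approximate centroid sets [12]. Theorem 4 uses the layout of Marx's grid tiling [13]. The last step of Theorem 5 follows the use of two-prover games for quadratic and norm maximization [14, 15].

Section 2 presents the algorithm, Section 3 the lower bounds, and Section 4 concludes. The supplementary material contains the remaining proofs in full.

## 2 An Approximation Scheme for Continuous $k$-segment Mean

The scheme rests on three observations.

i) The signal may be replaced by a piecewise linear one with few pieces. The knots may then be moved to a small set of times.

ii) Once the knots are fixed, each optimal vertex is determined, up to a small error, by the window that contains its $O(\log(1/\varepsilon))$ neighbouring knots.

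iii) A second coreset, built for this window alone, has only $(1/\varepsilon)^{O(1)}$ blocks. Knowing which of them contain knots places the vertex near a subspace of dimension $O(\log(1/\varepsilon))$.

We enumerate these subspaces, put a grid in each, and find a shortest path through the grid points.

### 2.1 Computing a $k$-Polyline

**Definition 2** ($\mathrm{cost}'$). *Given a partition of $[n]$ into intervals, called* blocks, *the* blockwise fit *$g$ of $p$ equals a least-squares line of $p$ on each block. We let $\mathrm{cost}'(f)=\|p-g\|^2+\|g-f\|^2$.*

---
**Algorithm 1:** POLYLINE$(p,k,\varepsilon)$

1. $g:=$ the blockwise fit for MERGEPARTITION$(p,k,\varepsilon)$; see Algorithm 2.
2. **if** $g$ is a $k$-polyline **then return** $g$.
3. $T:=$ CANDIDATETIMES$(g,k,\varepsilon)$; see Algorithm 3.
4. $V:=$ CANDIDATEVERTICES$(g,T,k,\varepsilon)$; see Algorithm 4.
5. **return** the polyline $f$ that minimizes $\|g-f\|$ among those that interpolate at most $k+1$ points of $V$, from time $1$ to time $n$.

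---

**Theorem 3.** *Let $p:[n]\to\mathbb R^d$, $k\ge1$ and $\varepsilon\in(0,1/2]$. A $(1+\varepsilon)$-approximation to the continuous $k$-segment mean of $p$ can be computed deterministically in time*

$$O(nd)+d\,(k\log n)^{O(1)}(1/\varepsilon)^{O(\min\{d,\log(1/\varepsilon)\})}.$$

*The first term is a single pass with $O(dk/\varepsilon^2)$ memory. The rest of the computation does not access $p$.*

*Proof.* Let $\hat f$ be the output of Algorithm 1. By Lemma 9, some $k$-polyline with knots in $T$ is within distance $(1+\varepsilon)\sqrt{\mathrm{opt}_k(g)}$ of $g$. By Lemma 10, restricting its vertices to $V$ loses another factor of $1+\varepsilon$. Hence

$$\|g-\hat f\|^2\le(1+\varepsilon)^4\,\mathrm{opt}_k(g),$$

which also holds if we return in Line 2. So $\hat f$ minimizes $\mathrm{cost}'$ up to a factor of $(1+\varepsilon)^4$. Lemma 8 then gives $\mathrm{cost}(p,\hat f)\le(1+O(\varepsilon))\,\mathrm{opt}_k(p)$, and we divide $\varepsilon$ by a constant.

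Line 5 is a shortest path problem with at most $k$ edges. For $t<t'$, the edge from $(t,v)$ to $(t',v')$ has weight equal to the squared distance between $g$ and the chord on $[t,t')$. We add $|g(n)-v'|^2$ if $t'=n$. Each weight is computed in $O(d)$ time per block. The time bound now follows from Lemmas 8–10. $\square$

### 2.2 Parallel and Streaming Implementation

Algorithm 2 maintains one invariant: the least-squares error of every block is at most $\varepsilon^2\mathrm{opt}_k(p)/k$. The optimum of a sub-interval is at most that of the whole signal. Blocks computed by different machines on consecutive parts of the stream therefore satisfy the invariant for the whole stream. They can be fed to Algorithm 2 again, any number of times, and the error does not accumulate.

## 3 Hardness Results

### 3.1 Dependence on Accuracy and Dimension

Let $S$ denote the bit length of the input.

**Theorem 4.** *Assume ETH. There is a constant $c>0$ such that:*

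*(i) For every sufficiently large fixed $d$, no algorithm computes a $(1+\varepsilon)$-approximation in time $O((S/\varepsilon)^{cd})$.*

*(ii) No algorithm computes a $(1+\varepsilon)$-approximation in time $O((S/\varepsilon)^{c\log(1/\varepsilon)})$, even when $d\le\log_2(1/\varepsilon)$.*

The proof is in Sections E and F. We perturb an exact polyline so that the displacements of its knots become the variables of an integer quadratic program. Knots that are $b$ places apart interact with strength $2^{-\Theta(b)}$ times the inner product of their bends. The interactions that Algorithm 1 cannot ignore are thus strong enough to carry information, with one channel per dimension.

### 3.2 Knots Between Sample Times

A *free $k$-polyline* is a function $f(t)=a+bt+\sum_{l=1}^{k-1}\kappa_l\,(t-\tau_l)_+$ with $a,b,\kappa_l\in\mathbb R^d$ and $\tau_l\in\mathbb R$. Its cost is still measured at the sample times.

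**Theorem 5.** *For every constant $\alpha\ge1$, it is NP-hard to approximate the infimum of $\mathrm{cost}(p,f)$ over free $k$-polylines within a factor of $\alpha$. Here $d$ and $k$ are part of the input.*

The proof is in Section G. Its instances have about one sample per segment, and with real knots the influence of a knot then need not decay.

## 4 Conclusions

Continuous $k$-segmentation of high-dimensional streams can be approximated in one pass, and under ETH its dependence on the accuracy is $(1/\varepsilon)^{\Theta(\min\{d,\log(1/\varepsilon)\})}$. These results are theoretical. The polynomial in $k$ has high degree, and we report no experiments. It remains open to make the extraction near-linear in $k$, and to obtain the same bounds for smoother splines.

## References

[1] G. Rosman, M. Volkov, D. Feldman, J. W. Fisher III, D. Rus. Coresets for $k$-segmentation of streaming data. NIPS, 2014.

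[2] B. Aronov, T. Asano, N. Katoh, K. Mehlhorn, T. Tokuyama. Polyline fitting of planar points under min-sum criteria. *Int. J. Comput. Geom. Appl.*, 2006.

[3] R. Bellman. On the approximation of curves by line segments using dynamic programming. *Commun. ACM*, 1961.

[4] C. Buragohain, N. Shrivastava, S. Suri. Space efficient streaming algorithms for the maximum error histogram. ICDE, 2007.

[5] J. Acharya, I. Diakonikolas, J. Li, L. Schmidt. Fast algorithms for segmented regression. ICML, 2016.

[6] R. Bellman, R. Roth. Curve fitting by segmented straight lines. *J. Amer. Statist. Assoc.*, 1969.

[7] R. Maidstone, P. Fearnhead, A. Letchford. Detecting changes in slope with an $L_0$ penalty. arXiv:1701.01672.

[8] O. Troeng, M. Fält. A refined algorithm for curve fitting by segmented straight lines. arXiv:1806.11041.

[9] A. Narula, S. S. Dey, Y. Xie. Change-point detection via piecewise linear fitting using MIP. arXiv:2602.11947.

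[10] A. Narula, S. S. Dey. Polynomial-time solvability of the multi-dimensional slope change problem. arXiv:2611.18547.

[11] S. Demko. Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.*, 1977.

[12] J. Matoušek. On approximate geometric $k$-clustering. *Discrete Comput. Geom.*, 2000.

[13] D. Marx. On the optimality of planar and geometric approximation schemes. FOCS, 2007.

[14] M. Bellare, P. Rogaway. The complexity of approximating a nonlinear program. *Math. Program.*, 1995.

[15] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 2002.

[16] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

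[18] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

---

# Supplementary Material

Sections A–D prove the lemmas behind Theorem 3. Sections E and F prove Theorem 4, and Section G proves Theorem 5.

## A 1-Segments and Fixed Knots

**Claim 6.** *(i) Let $u$ be affine with slope $\beta$, and let $I$ be an interval of $q\ge2$ integers with midpoint $c$. Then for every real $x$,*

$$|\beta|^2\le\frac{16\|u\|_I^2}{q^3},\qquad |u(x)|^2\le\Big(1+\frac{16(x-c)^2}{q^2}\Big)\frac{\|u\|_I^2}{q}.$$

*(ii) For $a,b\in\mathbb R^d$ and an integer $h\ge1$,*

$$\sum_{j=0}^{h-1}\Big|a+\frac jh(b-a)\Big|^2=h\,\frac{|a|^2+\langle a,b\rangle+|b|^2}{3}+\frac{|a|^2-|b|^2}{2}+\frac{|a-b|^2}{6h}.$$

*Proof.* We have $\|u\|_I^2=q|u(c)|^2+\frac{q(q^2-1)}{12}|\beta|^2\ge q|u(c)|^2+\frac{q^3}{16}|\beta|^2$. This and Cauchy–Schwarz give (i). Part (ii) is direct summation. $\square$

Fix integer nodes $t_0<\dots<t_\ell$ with $\ell\ge1$. A polyline *on these nodes* is a function on $[t_0,t_\ell]$ that is affine between consecutive nodes. It has the form $u=\sum_iv_iB_i$, where the *hat* $B_i$ equals $1$ at $t_i$ and $0$ at the other nodes. Let $h_i$ be the length of the longer gap adjacent to $t_i$. We call $u$ orthogonal to $B_j$ if $\sum_tB_j(t)u(t)=0$.

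**Lemma 7.** *Let $u=\sum_iv_iB_i$.*

*(i) $\frac16\sum_ih_i|v_i|^2\le\|u\|^2\le\frac32\sum_ih_i|v_i|^2$.*

*(ii) If $u$ is orthogonal to every $B_j$ with $|j-i|<w$, then $|v_i|\le2^{-w}\sqrt6\,\|u\|/\sqrt{h_i}$.*

*Proof.* Let $\mu_i=\|B_i\|^2$. Each gap of length $h$ adjacent to $t_i$ contributes $(2h^2+1)/(6h)$ to $\mu_i$, and the two end nodes receive an extra $1/2$. Hence $h_i/3\le\mu_i\le h_i$.

The inner product of the two hats on a gap is $(h^2-1)/(6h)$, at most half of that contribution. Using $2|\langle v_i,v_{i+1}\rangle|\le|v_i|^2+|v_{i+1}|^2$, we obtain

$$\Big|\,\|u\|^2-\sum_i\mu_i|v_i|^2\Big|\le\frac12\sum_i\mu_i|v_i|^2 .$$

This proves (i). It also shows that the normalized hats have Gram matrix $I+E$, where $E$ is tridiagonal with spectral norm at most $1/2$.

Put $x_j=\sqrt{\mu_j}\,v_j$. Orthogonality to $B_j$ means $x_j=-(Ex)_j$. Each substitution of this identity moves the index by at most one, so we may substitute $w$ times to get $x_i=((-E)^wx)_i$. Therefore $|x_i|\le2^{-w}(\sum_j|x_j|^2)^{1/2}\le2^{-w}\sqrt2\,\|u\|$. $\square$

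## B Balanced Partition

Let $\mathrm{err}(I)$ be the least-squares error of the best line for $p$ on $I$. A block is stored by its endpoints and the sums of $p(t)$, $t\,p(t)$ and $|p(t)|^2$. Merging two blocks, or computing the line and error of one, takes $O(d)$ time.

---
**Algorithm 2:** MERGEPARTITION$(p,k,\delta)$

**Input:** A signal given as a sequence of consecutive intervals, called *atoms*. By default these are single points.

1. Set $m_0:=k+\lceil k/\delta^2\rceil$ and start with an empty list of blocks.
2. Append the atoms one at a time. Whenever there are $4m_0$ blocks, group them into $2m_0$ consecutive pairs, and merge the $m_0$ pairs whose unions have the smallest error.
3. **return** the list.

---

**Lemma 8.** *Let $\delta\in(0,1)$, and suppose every atom has error at most $\delta^2\mathrm{opt}_k(p)/k$. Algorithm 2 takes $O(d)$ amortized time per atom and keeps $O(k/\delta^2)$ blocks, each of error at most $\delta^2\mathrm{opt}_k(p)/k$. For every $k$-polyline $f$,*

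$$\frac{1-\delta}{1+\delta}\,\mathrm{cost}(p,f)\le\mathrm{cost}'(f)\le\frac{1+\delta}{1-\delta}\,\mathrm{cost}(p,f).$$

*Proof.* Consider one round of merging. At least $k/\delta^2$ of the $m_0$ unmerged pairs contain no knot of an optimal polyline. Their errors sum to at most $\mathrm{opt}_k(p)$, so one of them has error at most $\delta^2\mathrm{opt}_k(p)/k$. No merged pair has larger error.

The residual $p-g$ is orthogonal to affine functions on each block. Only the blocks that contain a knot of $f$ can therefore contribute to $\langle p-g,g-f\rangle$, and there are fewer than $k$ of them. Hence

$$|\mathrm{cost}(p,f)-\mathrm{cost}'(f)|\le2\delta\sqrt{\mathrm{opt}_k(p)}\,\|g-f\|\le\delta\big(\mathrm{cost}(p,f)+\mathrm{cost}'(f)\big).$$

**Running time.** With linear-time selection, a round takes $O(m_0d)$ time and frees $m_0$ places. $\square$

## C Candidate Times

Let $g$ be affine on each of $m$ blocks, and put $\eta=\varepsilon/(110km^2)$. Define $o_0=0$ and $o_{j+1}=o_j+\max\{1,\lfloor\eta o_j\rfloor\}$. The *ladder* of $z\in[n]$ is

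$$\Lambda(z)=\{z\pm o_j:j\ge0\}\cap[n].$$

It has $O(\log n/\eta)$ points, and contains a point within distance $\eta|t-z|$ of every $t\in[n]$.

---
**Algorithm 3:** CANDIDATETIMES$(g,k,\varepsilon)$

1. $G:=$ the union of the ladders of all block endpoints.
2. For every two blocks whose lines $\gamma,\gamma'$ have different slopes, find $z\in[n]$ that minimizes $|\gamma(z)-\gamma'(z)|$. Let $A$ be the set of these times.
3. **return** $T:=\bigcup_{z\in G\cup A}\Lambda(z)$.

---

**Lemma 9.** *The set $T$ has size $(km\log n/\varepsilon)^{O(1)}$ and is computed in $d$ times this time. Some $k$-polyline $f$ with all its knots in $T$ satisfies $\|g-f\|\le(1+\varepsilon)\sqrt{\mathrm{opt}_k(g)}$.*

*Proof.* The size and time bounds are immediate. A *cell* is an open interval $(z,z')$ between consecutive points of $G$. By the definition of the ladders, a non-empty cell lies in one block $[b,e]$ and satisfies

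$$z'-z\le\eta\min\{z-b,\ e-z'\}.\tag{1}$$

We modify an optimal polyline $f$ for $g$ in three steps.

**Step 1: at most three knots inside each block.** If a block $[b,e]$ has four or more knots in $(b,e)$, replace $f$ by $g$ on $[b,e]$. Those knots disappear. New knots can appear only at the block endpoints $b-1,b,e,e+1$. Neither the cost nor the number of knots increases.

**Step 2: isolating the knots.** Suppose a cell $(z,z')$ in $[b,e]$ has at least two knots. There is at most one such cell per block. One of $(b,z]$ and $[z',e)$ has no knot, say the first. Then $f$ follows one line on $I=[b,z]$, and we replace $f$ by this line on the cell. This removes at least two knots, and creates knots only at $z'-1$ and $z'$, which are in $T$.

Let $q=|I|$. By (1), the cell has at most $\eta q$ points, all within distance $q$ of the midpoint of $I$. By Claim 6(i), the new error at each of them is at most $17\|f-g\|_I^2/q$. After treating all blocks, the cost is at most $(1+17\eta)\,\mathrm{opt}_k(g)$, and every knot outside $T$ is the only knot in its cell.

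**Step 3: moving the knots.** Put $R=2\sqrt{\mathrm{opt}_k(g)}$. We move the knots outside $T$ one at a time, maintaining $\|f-g\|\le R$.

Let $t\notin T$ be a knot in the cell $(z,z')$, with bend $\kappa$ and neighbouring nodes $t-a$ and $t+a'$. By symmetry assume $a\le a'$. The lines $\ell_1,\ell_2$ of $f$ before and after $t$ satisfy $\ell_2(x)-\ell_1(x)=\kappa(x-t)$. Since $t$ is alone in its cell, $t-z\le a$. Since $t\notin\Lambda(z)$, we get $a\ge1/\eta\ge2m$.

Some block, with line $\gamma_1$, contains at least $a/m\ge2$ points of $[t-a,t]$. Claim 6(i) gives $|\ell_1(x)-\gamma_1(x)|^2\le65m^3R^2/a$ for $|x-t|\le a$. The interval $[t,t+a]$ gives a line $\gamma_2$ that is equally close to $\ell_2$. So $D=\gamma_2-\gamma_1$ satisfies

$$|D(x)-\kappa(x-t)|\le\xi:=17m^{3/2}R/\sqrt a\qquad\text{for }|x-t|\le a .$$

We claim that some $z^*\in G\cup A$ has $|z^*-t|\le\min\{a,2\xi/|\kappa|\}$.

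- If $|\kappa|a\le2\xi$, take $z^*=z$.
- Otherwise $|D(t\pm a)|>\xi\ge|D(t)|$. Then $D$ is not constant, and by convexity the minimizer $z^*\in A$ of $|D|$ lies in $(t-a,t+a)$. It satisfies $|\kappa||z^*-t|\le|D(z^*)|+\xi\le2\xi$.

The point $t+s$ of $T$ that is nearest to $t$ therefore has $|s|\le\eta\min\{a,2\xi/|\kappa|\}$. It lies in $[z,z']$, because $G\subseteq T$. Replace the vertex at $t$ by $(t+s,\ell_2(t+s))$. No other cell gains a knot.

On $[t-a,t+a']$, the function $f-\ell_2$ changes from $\kappa(t-x)_+$ to $\frac a{a+s}\kappa(t+s-x)_+$. The difference has norm at most $|\kappa||s|$ at each time and is supported on at most $2a$ times. So $f$ moves by at most

$$|\kappa||s|\sqrt{2a}\le2\eta\xi\sqrt{2a}\le49\eta m^{3/2}R .$$

There are fewer than $k$ moves. Throughout them,

$$\|f-g\|\le(1+9\eta+98k\eta m^{3/2})\sqrt{\mathrm{opt}_k(g)}\le(1+\varepsilon)\sqrt{\mathrm{opt}_k(g)}\le R.\qquad\square$$

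## D Candidate Vertices

We first need the scale of the optimum. Let $\sigma^2$ be the sum of all but the $k-1$ largest of the numbers $|\Delta g(t)|^2$. Only block endpoints contribute, and $\sigma>0$ unless $g$ is a $k$-polyline. We have

$$\sigma/4\le\sqrt{\mathrm{opt}_k(g)}\le n^2\sigma.\tag{2}$$

The lower bound holds because $\|\Delta(g-f)\|\le4\|g-f\|$. For the upper bound, subtract from $g$ the function $\Delta g(t)\,(x-t)_+$ for each $t$ counted in $\sigma$. The result is a $k$-polyline at distance at most $n^{3/2}\sum_t|\Delta g(t)|\le n^2\sigma$, where the sum is over these $t$.

Let $w$ be the smallest positive integer with $756\,w\,4^{-w}\le\varepsilon^2$, and let $\delta=2^{-w}$. Then $w=O(\log(1/\varepsilon))$ and $1/\delta=(1/\varepsilon)^{O(1)}$.

---
**Algorithm 4:** CANDIDATEVERTICES$(g,T,k,\varepsilon)$

1. If $d\le w$, set $\mathcal U:=\{\mathbb R^d\}$. Otherwise, for every window $W$ with endpoints in $T$:
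   - (a) Run MERGEPARTITION$(g|_W,2w,\delta)$, with the affine pieces of $g|_W$ as atoms.
   - (b) For every set $\mathcal M$ of fewer than $2w$ of the resulting blocks, keep the blocks of $\mathcal M$ and merge each maximal run of the others. Let $g_{\mathcal M}$ be the blockwise fit of $g|_W$ for this partition. Add the span of its values to $\mathcal U$.
2. For all distinct $t,t'\in T$, all $U\in\mathcal U$, and all $\rho=2^j\sigma/(4k)$ with $0\le j\le\lceil\log_2(8kn^2)\rceil$:
   - (a) Let $h=|t-t'|$, and let $\lambda$ be the least-squares line of $g$ on the closed interval between $t$ and $t'$.
   - (b) Take the ball of radius $3\rho/\sqrt h$ in $U$ around the projection of $\lambda(t)$. Cover it to within $\delta\rho/\sqrt h$ by a grid. Add $(t,v)$ to $V$ for each grid point $v$.
3. **return** $V$.

---

**Lemma 10.** *Suppose $\sigma>0$, and let $f$ be a $k$-polyline with knots in $T$ and $\|g-f\|\le2\sqrt{\mathrm{opt}_k(g)}$. Then some polyline $f'$ on the same nodes, with vertices in $V$, satisfies $\|g-f'\|\le(1+\varepsilon)\|g-f\|$. The set $V$ has size*

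$$(km\log n)^{O(1)}(1/\varepsilon)^{O(\min\{d,\log(1/\varepsilon)\})}$$

*and is computed in $d$ times this time.*

*Proof.* Let $t_0<\dots<t_\ell$ be the nodes, so $\ell\le k$. We may assume that $f$ is the least-squares fit of $g$ on these nodes. Put

$$R=\|g-f\|,\qquad W_i=[t_{\max(0,i-w)},\,t_{\min(\ell,i+w)}],\qquad R_i=\|g-f\|_{W_i}.$$

Each time lies in at most $2w+1$ windows, so $\sum_iR_i^2\le(2w+1)R^2$. Fix $i$. We first show that some $U\in\mathcal U$ satisfies

$$\mathrm{dist}(f(t_i),U)\le5\delta R_i/\sqrt{h_i}.\tag{3}$$

This is trivial if $d\le w$, so assume $d>w$.

**Locality.** Let $\Pi$ be the orthogonal projection of functions on $W_i$ onto the polylines on the nodes in $W_i$, and let $f_i=\Pi g$. For $|j-i|<w$, the hat $B_j$ is supported in $W_i$ and is also a hat of the window. Both $g-f$ and $g-f_i$ are orthogonal to it, and hence so is $f-f_i$. By Pythagoras, $\|f-f_i\|_{W_i}\le R_i$. Lemma 7(ii) gives

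$$|f(t_i)-f_i(t_i)|\le\sqrt6\,\delta R_i/\sqrt{h_i}.\tag{4}$$

**A nearby subspace.** On $W_i$ the function $f$ is a $2w$-polyline. By Lemma 8, each block computed for $W_i$ has error at most $\delta^2R_i^2/(2w)$. Let $\mathcal M$ consist of the blocks that contain an interior node of $W_i$. There are fewer than $2w$ of them. Put $u=\Pi(g-g_{\mathcal M})$.

On each merged run, $u$ is affine and so is orthogonal to $g-g_{\mathcal M}$. On the blocks of $\mathcal M$ together, $g-g_{\mathcal M}$ has norm at most $\delta R_i$. Therefore

$$\|u\|^2=\langle g-g_{\mathcal M},u\rangle\le\delta R_i\|u\|,$$

and Lemma 7(i) gives $|u(t_i)|\le\sqrt6\,\delta R_i/\sqrt{h_i}$.

The projection $\Pi$ applies the same linear map to every coordinate. So $f_i-u=\Pi g_{\mathcal M}$ takes its values in the span $U$ of the values of $g_{\mathcal M}$. Together with (4) and $2\sqrt6<5$, this proves (3).

**Rounding.** Let $t'$ be the other end of the longer gap at $t_i$, and let $\lambda$ be the least-squares line of $g$ on this gap. There $f-\lambda$ is affine, with norm at most $R_i$ by Pythagoras. Claim 6(i) gives $|f(t_i)-\lambda(t_i)|\le\sqrt5R_i/\sqrt{h_i}$.

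Let $\rho_i$ be the smallest enumerated radius with $\rho_i\ge R_i$. By (2) it exists and is at most $\max\{2R_i,R/k\}$. The projection of $f(t_i)$ onto $U$ then lies in the ball of Line 2(b). By (3), there is $(t_i,v_i)\in V$ with $|v_i-f(t_i)|\le6\delta\rho_i/\sqrt{h_i}$.

Let $f'=\sum_iv_iB_i$. We have $\sum_i\rho_i^2\le4(2w+1)R^2+2R^2\le14wR^2$, so Lemma 7(i) yields

$$\|f'-f\|^2\le54\delta^2\sum_i\rho_i^2\le756\,w\delta^2R^2\le\varepsilon^2R^2 .$$

**Bound on $|V|$.** If $d>w$, each window has $O(w/\delta^2)$ blocks, and hence $(1/\varepsilon)^{O(w)}$ sets $\mathcal M$. Each $g_{\mathcal M}$ has fewer than $4w$ affine pieces. In both cases, every $U\in\mathcal U$ therefore has dimension $r\le\min\{d,8w\}$. A grid has $O(\sqrt r/\delta)^r=(1/\varepsilon)^{O(r)}$ points. The remaining choices number $O(|T|^4\log(kn))$. Bases and grid points are computed in time linear in $d$. $\square$

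## E From Quadratic Programs to Signals

Let $J$ be the $q\times q$ tridiagonal matrix with diagonal entries $8$ and off-diagonal entries $2$, and let $H=J^{-1}$.

**Claim 11.** *$H$ is positive definite with spectral norm at most $1/4$, and $\frac18\,4^{-|i-j|}\le|H_{ij}|\le\frac14\,2^{-|i-j|}$.*

*Proof.* Write $J=8(I+P/4)$, where $P$ is the adjacency matrix of a path and has norm at most $2$. Then $J\succeq4I$ and $H=\frac18\sum_{r\ge0}(-P/4)^r$. All walks from $i$ to $j$ have length at least $|i-j|$ and the same parity, so the terms do not cancel. The shortest walk gives the lower bound, and the geometric series gives the upper bound. $\square$

**Lemma 12.** *Let $Z\ge2$ and $q,N\le Z$ be positive integers. For $i\in[q]$, let $\kappa_i\in\mathbb Q^d$ satisfy $1\le|\kappa_i|\le Z$, and let $\varphi_i:[N]\to\mathbb Q\cap[-Z,Z]$. Put*

$$Q(u)=\sum_{i,j}H_{ij}\langle\kappa_i,\kappa_j\rangle u_iu_j,\qquad F^*=\min_{u\in[N]^q}\Big(Q(u)+\sum_i\varphi_i(u_i)\Big).$$

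*In time polynomial in $Z$ and the input length, one can compute a signal $p$ in $\mathbb R^d$ of length $Z^{O(1)}$, and numbers $c_0$ and $L\ge10$, such that $\mathrm{opt}_{q+1}(p)\le Z^{O(1)}$ and*

$$|\mathrm{opt}_{q+1}(p)-c_0-LF^*|\le L/10 .$$

*Proof.* Below, "poly" denotes a fixed power of $Z$ that does not depend on $L$. We take $L$ to be four times a sufficiently large power of $Z$.

Let $\psi_i(u)=(Z^5-\varphi_i(u))/2$ for $u\in[N]$, and $\psi_i(u)=0$ for other integers. By Claim 11, $Q\ge0$ everywhere and $Q\le Z^5/4$ on $[N]^q$. Hence $Q(u)-2\sum_i\psi_i(u_i)$ is at most $Z^5/4+Z^2-qZ^5$ on $[N]^q$, and at least $Z^5-Z^2-qZ^5$ elsewhere. Its minimum is therefore attained in $[N]^q$, and

$$\min_{u\in\mathbb Z^q}\Big(Q(u)-2\sum_i\psi_i(u_i)\Big)=F^*-qZ^5.\tag{5}$$

**The signal.** Index the times by $0,\dots,(q+1)L-1$. Define

$$f_0(t)=\sum_i\kappa_i\,(t-iL)_+,\qquad\Psi(iL+u)=L\,\psi_i(u)\frac{\kappa_i}{|\kappa_i|^2}\quad(i\in[q],\ u\in[N]),$$

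with $\Psi=0$ at all other integers. Let $p=f_0+\Delta\Psi$. Since $f_0$ is a $(q+1)$-polyline, $\mathrm{opt}_{q+1}(p)\le\|\Delta\Psi\|^2\le L^2\,\mathrm{poly}$. Since $\Psi(iL)=0$, summation by parts gives, for every $f$,

$$\|p-f\|^2-\|\Delta\Psi\|^2=\|f-f_0\|^2-2\sum_t\langle\Psi(t),\Delta f(t)\rangle.\tag{6}$$

**Locating the knots.** Let $f$ be a $(q+1)$-polyline with $X:=\|f-f_0\|\le L\,\mathrm{poly}$. Suppose $f$ has no knot in $(iL-s,iL+s)$, where $1\le s\le L/4$. Then $f-f_0$ has a slope of norm at least $1/2$ on one side of $iL$, and Claim 6(i) gives $X^2\ge s^3/64$. For $s=L/4$ this is impossible when $L$ is large. So $f$ has exactly one knot $t_i=iL+u_i$ with $|u_i|<L/4$ for each $i$, and no others.

Both $f$ and $f_0$ are thus affine on the middle half of each $[iL,(i+1)L]$. By Claim 6(i), their lines there differ by $O(X/L^{3/2})$ in slope, and by $O(X/\sqrt L)$ in value at the adjacent knots. The two lines of $f$ meet at $t_i$, whereas those of $f_0$ differ there by $\kappa_iu_i$. Hence

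$$|\Delta f(t_i)-\kappa_i|=O(X/L^{3/2}),\qquad|u_i|=O(X/\sqrt L).\tag{7}$$

Substituting the first estimate in (6),

$$\|p-f\|^2-\|\Delta\Psi\|^2=X^2-2L\sum_i\psi_i(u_i)\pm\sqrt L\,\mathrm{poly}.\tag{8}$$

An optimal $f$ has $X\le2\|\Delta\Psi\|$, so (8) applies to it, and the left side is at most zero. It follows that $X^2\le L\,\mathrm{poly}$, and then $|u_i|\le\mathrm{poly}$ by (7).

**The cost of displacing the knots.** Fix integers $u_i$ with $|u_i|\le\mathrm{poly}$. We claim that, over the polylines whose knots are among the times $t_i=iL+u_i$,

$$\min_f\|f-f_0\|^2=L\,Q(u)\pm\sqrt L\,\mathrm{poly}.\tag{9}$$

Put $t_0=0$ and $t_{q+1}=(q+1)L$. Let $f_1$ follow on $[t_i,t_{i+1})$ the line that $f_0$ follows on $[iL,(i+1)L)$. Then $\|f_1-f_0\|\le\mathrm{poly}$.

The difference $f-f_1$ is affine on each $[t_i,t_{i+1})$. Let $a_i,b_i$ be the values of this affine piece at $t_i,t_{i+1}$. The only constraints on them are the continuity conditions $a_i-b_{i-1}=-\kappa_iu_i$ for $i\in[q]$. All pieces have length $L\pm\mathrm{poly}$, so Claim 6(ii) gives

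$$\|f-f_1\|^2=\Big(1\pm\frac{\mathrm{poly}}L\Big)\,L\sum_{i=0}^q\frac{|a_i|^2+\langle a_i,b_i\rangle+|b_i|^2}3 .$$

In each coordinate, minimizing the sum means minimizing $x^\top Mx$ subject to $Bx=y$. The minimum is $y^\top(BM^{-1}B^\top)^{-1}y$. Here $M^{-1}$ is block diagonal with blocks $\begin{pmatrix}4&-2\\-2&4\end{pmatrix}$, and row $i$ of $B$ computes $a_i-b_{i-1}$. Thus $BM^{-1}B^\top=J$. Adding over the coordinates, the minimum of the sum is $Q(u)$. The triangle inequality now gives (9).

Apply (8) and (9) to an optimal $f$ for a lower bound, and to the minimizer of (5) for an upper bound. This yields

$$\mathrm{opt}_{q+1}(p)=\|\Delta\Psi\|^2+L(F^*-qZ^5)\pm\sqrt L\,\mathrm{poly}.$$

The last term is at most $L/10$ for large $L$. $\square$

## F Lower Bound under ETH

**Lemma 13.** *There are absolute constants $C,C'$ with the following property. Let $2\le s\le\sqrt\nu$ be an integer and $\lambda=\lceil\nu/s\rceil$. Then 3-colourability of a graph with $\nu$ vertices reduces, in time $2^{O(\lambda)}$, to computing a $(1+\varepsilon)$-approximation on an instance with*

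$$d=5Cs+1\le C'\lambda,\qquad\varepsilon=2^{-C'\lambda},\qquad S\le2^{C'\lambda}.$$

*Proof.* Add isolated vertices and split the graph into $s$ groups of $\lambda\ge s$ vertices. Number the colourings of a group by $[M]$, where $M=3^\lambda$, and let $N=M^2$.

For $i\ne j$, call $(x,y)\in[M]^2$ *compatible* with $(i,j)$ if colouring group $i$ by $x$ and group $j$ by $y$ leaves no monochromatic edge between them. For $i=j$, require that $x=y$ and that $x$ properly colours group $i$.

**A quadratic program.** For $(i,j)\in[s]^2$ introduce variables $x_{ij},y_{ij},z_{ij}\in[N]$. The unary conditions are $x_{ij}\in[M]$, $y_{ij}\in[M]$, and $z_{ij}=M(x-1)+y$ for some pair $(x,y)$ compatible with $(i,j)$. Let $\Phi$ be the number of violated unary conditions plus

$$\sum_{i,j}\big(z_{ij}-M(x_{ij}-1)-y_{ij}\big)^2+\sum_{i,\ j<s}(x_{ij}-x_{i,j+1})^2+\sum_{i<s,\ j}(y_{ij}-y_{i+1,j})^2 .$$

If $\Phi=0$, then $x_{ij}$ depends only on $i$ and $y_{ij}$ only on $j$. The diagonal conditions identify the two, and compatibility gives a proper colouring. Conversely, a proper colouring gives $\Phi=0$. So $\min\Phi=0$ if the graph is 3-colourable, and $\min\Phi\ge1$ otherwise.

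Let $q=3\lambda s$. Rename the $3s$ variables of row $i$ as $u_a$ with $3\lambda(i-1)<a\le3\lambda(i-1)+3s$. The remaining $u_a$, $a\in[q]$, are dummy variables. Expanding the squares writes $\Phi$ as $\sum_a\varphi^0_a(u_a)$ plus *product terms* $c\,u_au_b$ with $a<b$. Here $|\varphi_a^0|\le2^{O(\lambda)}$, $|c|\le2M$ and $b-a<6\lambda$.

Assign each product term to the row of $u_a$. A row has at most $5s$ terms, and they involve only that row and the next. Each variable occurs in at most four terms.

**The bends.** Let $\Gamma=10q^2N^2$. Coordinate $0$ of every $\kappa_a$ equals $1$. The other $5Cs$ coordinates are indexed by $[5s]\times\mathbb Z_C$, where $C\ge3$. The $l$-th term $c\,u_au_b$ of row $i$ uses coordinate $(l,\,i\bmod C)$. In this coordinate we set $\kappa_a$ to $\Gamma c/(2H_{ab})$ and $\kappa_b$ to $1$. All other entries are zero.

By Claim 11, the entries are at most $Y=8\Gamma M4^{6\lambda}=2^{O(\lambda)}$ in absolute value, and $Y$ does not depend on $C$. The off-diagonal part of $Q(u)$ has three contributions.

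- Each product term contributes exactly $\Gamma c\,u_au_b$.
- Coordinate $0$ contributes at most $q^2N^2$ in absolute value.
- Different terms that share a coordinate have indices more than $3\lambda(C-2)$ apart. By Claim 11 they contribute at most $q^2N^2Y^22^{-3\lambda(C-2)}$ in total. This is at most $q^2N^2$ for a large constant $C$.

Cancel the diagonal by setting $\varphi_a(u)=\Gamma\varphi_a^0(u)-H_{aa}|\kappa_a|^2u^2$. Then $|F^*-\Gamma\min\Phi|\le\Gamma/5$.

Apply Lemma 12 with $Z=2^{O(\lambda)}$ and $k=q+1$. All numbers have $\lambda^{O(1)}$ bits. For large $C'$, the stated bounds on $d$ and $S$ hold and $\varepsilon\,\mathrm{opt}_k(p)\le1$. The cost of a $(1+\varepsilon)$-approximation then determines $F^*$ to within $1/5$, which decides 3-colourability. $\square$

*Proof of Theorem 4.* Under ETH there is $\gamma>0$ such that 3-colourability cannot be decided in time $O(2^{\gamma\nu})$ [16].

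For (i), take $s=\lfloor(d-1)/(5C)\rfloor$ and pad with zero coordinates. The reduction and the assumed algorithm together take time $2^{O(\nu/s)}+2^{O(c\nu)}$, with absolute constants in the exponents. This is a contradiction when $d$ is large and $c$ is small.

For (ii), take $s=\lfloor\sqrt\nu\rfloor$. Then $d\le\log_2(1/\varepsilon)=O(\sqrt\nu)$, and the total time is $2^{O(\sqrt\nu)}+2^{O(c\nu)}$. $\square$

Intermediate values of $s$ give the exponent $\Omega(d)$ for the dimensions between these two cases.

## G No Constant-Factor Approximation for Free Knots

For a matrix $A\in\mathbb Z^{d\times M}$ with columns $A_j$, let

$$\mu(A)=\min\{|Ax|^2/|x|^2:\ x\ge0,\ x\ne0\}.$$

Let $p$ be the integer signal on the times $0,\dots,M+1$ with $p(0)=p(1)=0$ and $\Delta p(j)=(-1)^jA_j$ for $j\in[M]$.

**Lemma 14.** *The infimum of $\mathrm{cost}(p,f)$ over free $M$-polylines lies between $\mu(A)/16$ and $\mu(A)/6$.*

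*Proof.* Let $x\ge0$ be non-zero, and extend it by zeros outside $[M]$. Put $c_j=(-1)^jx_j$ and

$$Y_x=\Big\{f:\ \sum_{j\in[M]}c_j\,\Delta f(j)=0\Big\}.$$

By summation by parts, $Y_x$ consists of the functions orthogonal to $\Delta c$. The squared distance from $p$ to $Y_x$ is therefore $|Ax|^2/\|\Delta c\|^2$. Since $|\Delta c(t)|=x_{t-1}+2x_t+x_{t+1}$, we have $6|x|^2\le\|\Delta c\|^2\le16|x|^2$.

Consider a hinge $(t-\tau)_+$ with $\tau=j+\theta$, where $j$ is an integer and $\theta\in[0,1)$. Sampled at the integers, it has bend $1-\theta$ at $j$, bend $\theta$ at $j+1$, and no others. Its bend vector is orthogonal to $c$ exactly when

$$(1-\theta)x_j=\theta x_{j+1}.\tag{10}$$

**Upper bound.** If $x$ is strictly positive, choose a hinge that satisfies (10) for each $j\in[M-1]$. These $M-1$ bend vectors are linearly independent, so they span $c^\perp$ in $\mathbb R^M$. Every $f\in Y_x$ is then a sampled free $M$-polyline. Strictly positive vectors are dense among the non-negative ones, so the infimum is at most $\mu(A)/6$.

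**Lower bound.** Given a free $M$-polyline $f$, form a multigraph on $[M]$. A hinge with two non-zero bends in $[M]$ is an edge, and a hinge with one is a loop. There are at most $M-1$ hinges, so some component has fewer edges and loops than vertices. This component is a path, possibly a single vertex, with no loops or parallel edges.

Solve (10) along the path with positive values, and set $x=0$ elsewhere. Then $f\in Y_x$, so $\mathrm{cost}(p,f)\ge\mu(A)/16$. $\square$

*Proof of Theorem 5.* We use the hardness of Label Cover [17, 18]. For every $\gamma>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a bipartite graph $(V,E)$ and relations $R_e\subseteq\Sigma^2$, distinguish whether some labelling $V\to\Sigma$ satisfies every edge, or every labelling satisfies at most $\gamma|E|$ edges. By repeating all edges equally often, we may assume $1+4|V|\le\gamma|E|$.

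The coordinates of $x$ are $x_0$, one $x_{v,a}$ for each $v\in V$ and $a\in\Sigma$, and one $x_{e,a,b}$ for each $e\in E$ and $(a,b)\in R_e$. Let $K=|\Sigma|+1$. The entries of $Ax$ are

$$x_0,\qquad K\Big(\sum_ax_{v,a}-x_0\Big),\qquad K\Big(\sum_bx_{e,a,b}-x_{u,a}\Big),\qquad K\Big(\sum_ax_{e,a,b}-x_{v,b}\Big),$$

where the second form ranges over all vertices $v$, and the last two over all edges $e=(u,v)$ and all labels.

A labelling that satisfies every edge gives a $0/1$ vector with $|Ax|=1$ and $|x|^2\ge|E|$. In this case $\mu(A)\le1/|E|$.

In the other case, let $x\ge0$ satisfy $|Ax|\le1$. Then

$$x_0\le1,\qquad\sum_ax_{v,a}\le1+1/K,\qquad x_{e,a,b}\le\min\{x_{u,a},x_{v,b}\}+1/K .$$

The numbers $\pi_{v,a}=(x_{v,a}+1/K)/2$ sum to at most $1$ for each $v$. Label the vertices independently, giving $v$ the label $a$ with probability at least $\pi_{v,a}$. The expected number of satisfied edges is at least

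$$\sum_{e=(u,v)}\ \sum_{(a,b)\in R_e}\pi_{u,a}\pi_{v,b}\ \ge\ \frac14\sum_{e,a,b}x_{e,a,b}^2 ,$$

and it is at most $\gamma|E|$. Hence $|x|^2\le1+4|V|+4\gamma|E|\le5\gamma|E|$. By homogeneity, $\mu(A)\ge1/(5\gamma|E|)$.

By Lemma 14, the infimum is at most $1/(6|E|)$ in the first case and at least $1/(80\gamma|E|)$ in the second. Choosing $\gamma<3/(40\alpha)$ proves the theorem. $\square$
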